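\documentclass{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pair}[2]{\langle #1,#2\rangle}
\numberwithin{equation}{section}

\newtheorem{mainthm}{Theorem}
\renewcommand{\themainthm}{\Alph{mainthm}}
\newtheorem{maincor}[mainthm]{Corollary}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}

\title{No Borel criterion for continuous potentials in the quasi-convex Rockafellar theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
De Pascale and Pegon proved that an operator on $\R^d$ has a lower semicontinuous quasi-convex potential if and only if it is cyclically quasi-monotone. We show that, for $d\ge2$, no Borel condition plays the same role for continuous potentials. Among continuous cyclically quasi-monotone vector fields pointing in a fixed cone, those with a continuous potential form a complete analytic set. Those with exactly one, up to increasing reparametrization, form a complete coanalytic set. Both statements survive the restriction to a given concave modulus of continuity precisely when that modulus violates Osgood's condition. For these fields, existence is characterized by a transfinite hierarchy of acyclicity conditions, which cannot be cut off at any countable level. It follows from the construction that no Borel axiom describes the demand functions generated by a continuous utility. The same obstruction appears in supremal optimal transport with the negative inner product as cost.
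\end{abstract}

{\small
\noindent\textit{Keywords:} quasi-convex functions, cyclical quasi-monotonicity, continuous utility, revealed preference, analytic sets, Osgood condition, $L^\infty$ optimal transport.

\smallskip
\noindent\textit{MSC 2020:} Primary 26B25, 47H05; Secondary 03E15, 49Q22, 91B16.\par}

\tableofcontents

\section{Introduction}

Integration theorems in convex analysis turn the existence of a potential into a test on finite cycles. For convex potentials, the test is Rockafellar's cyclical monotonicity \cite{Roc66}. For quasi-convex potentials, De Pascale and Pegon \cite{DP26} recently showed that it is cyclical quasi-monotonicity. There is one visible difference between the two results. A finite convex function on $\R^d$ is continuous, whereas the potential of \cite{DP26} is only lower semicontinuous. In economic terms, the continuous utility of Afriat's theorem \cite{Afr67} is lost in the passage to infinite data.

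Simple examples show that a continuous potential need not exist. One may still hope for a stronger cycle condition, perhaps involving infinite or approximate cycles, that singles out the operators for which it does. We prove that there is no such condition, in the sense that the set of these operators is not Borel, nor even coanalytic. This already happens for H\"older continuous nonvanishing vector fields in the plane. We determine the exact complexity of both existence and uniqueness, and the exact moduli of continuity for which the phenomenon occurs.

\paragraph{Setting and definitions}
Throughout, $d\ge2$. Points of $\R^d$ are written $z=(x,y)\in\R^{d-1}\times\R$, and the last basis vector $e_d$ gives the \emph{vertical} direction. A vector field $v\colon\R^d\to\R^d$ is \emph{cyclically quasi-monotone} if every cycle $z_0,\dots,z_N=z_0$ satisfies
\begin{equation}\tag{CQM}\label{CQM}
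\min_{0\le i<N}\pair{v(z_i)}{z_{i+1}-z_i}\le0 .
\end{equation}
We call a real function $f$ \emph{$v$-increasing} if, for all $z,z'$ in its domain,
\[
\pair{v(z)}{z'-z}>0\implies f(z')>f(z).
\]
Equivalently, $v(z)$ belongs to the normal cone $\mathrm Nf(z)$ to $\{f\le f(z)\}$ at $z$. A \emph{potential} of $v$ is a lower semicontinuous, quasi-convex, $v$-increasing function. Our starting point is the following case of \cite[Theorem~A]{DP26}.

\begin{thm}[De Pascale--Pegon]\label{thm:DP}
A vector field on $\R^d$ has a potential if and only if it is cyclically quasi-monotone.
\end{thm}

Only the direction of $v$ matters. We consider fields that point in a fixed cone, normalized by their last component:
\[
\cF:=\{v\in C(\R^d,\R^d): v_d=1,\ |v|\le2,\ v\text{ satisfies \eqref{CQM}}\}.
\]
This is a Polish space for locally uniform convergence. Two functions are \emph{equivalent} if one is a strictly increasing function of the other, that is, if they induce the same preference relation. We set
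\begin{align*}
\cP&:=\{v\in\cF: v\text{ has a continuous potential}\},\\
\cU&:=\{v\in\cP:\text{all continuous potentials of $v$ are equivalent}\}.
\end{align*}

A \emph{modulus} is a continuous, concave, nondecreasing function $\omega\colon[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. It is \emph{Osgood} if $\int_0^1dr/\omega(r)=\infty$. A map $v$ is \emph{locally $\omega$-continuous} if, on each compact set, $|v(z)-v(z')|\le C\omega(|z-z'|)$ for some $C$. The fields of $\cF$ with this property form a Borel set $\cF_\omega$.

A subset of a Polish space is \emph{analytic} if it is the projection of a Borel subset of a product with another Polish space. It is \emph{complete analytic} if, in addition, every analytic subset of $\mathbb N^{\mathbb N}$ is its preimage under some continuous map. The complements of such sets are called \emph{coanalytic} and \emph{complete coanalytic}. A complete analytic set is not coanalytic, and in particular not Borel.

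\paragraph{Main results}

\begin{mainthm}\label{thm:A}
Let $d\ge2$ and let $\omega$ be a modulus.
\begin{enumerate}[(1)]
\item \emph{(Regular case)} If $\omega$ is Osgood, then $\cF_\omega\subseteq\cU$.
\item \emph{(Existence)} If $\omega$ is not Osgood, then $\cP\cap\cF_\omega$ is complete analytic. So is $\cP$.
\item \emph{(Uniqueness)} If $\omega$ is not Osgood, then $\cU\cap\cF_\omega$ is complete coanalytic. So is $\cU$.
\end{enumerate}
\end{mainthm}

Items (2) and (3) apply to every H\"older exponent below $1$, and to moduli equal to $r|\log r|^{1+\delta}$ near $0$, with $\delta>0$.

\begin{rmk}[Criteria that are excluded]
Consider a condition of the form ``there is no sequence $(z_n)$ such that $(v,(z_n))\in\mathcal B$'', where $\mathcal B$ is a Borel set. Condition \eqref{CQM} and the classical axioms of revealed preference have this form. So does any Borel rule forbidding infinite or approximate cycles. Such a condition defines a coanalytic set. By item (2), no countable list of them characterizes $\cP$.
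\end{rmk}

\begin{rmk}[Maximality]
The difficulty is not caused by missing data. For $v\in\cF$, the operator $z\mapsto[0,\infty)v(z)$ is maximal quasi-monotone. Indeed, suppose that a pair $(z,p)$ can be added without creating a two-point cycle that violates \eqref{CQM}. If $\pair pa>0$, then $\pair{v(z+ta)}a\ge0$ for all $t>0$, so $\pair{v(z)}a\ge0$. This forces $p\in[0,\infty)v(z)$.
\end{rmk}

A criterion does exist if one allows all countable ordinals. For $v\in\cF$, define closed relations on $\R^d$ by
\[
R_0:=\{(z,z'):\pair{v(z)}{z'-z}\ge0\},\qquad
R_\alpha:=\overline{\bigcup_{\beta<\alpha}\ \bigcup_{n\ge1}R_\beta^n}\quad(\alpha>0),
\]
where $R^n$ is the $n$-fold composition of $R$. We say that $v$ is \emph{$\alpha$-acyclic} if $\pair{v(z')}{z-z'}\le0$ for all $(z,z')\in R_\alpha$.

\begin{mainthm}\label{thm:B}
Let $d\ge2$.
\begin{enumerate}[(1)]
\item A field $v\in\cF$ has a continuous potential if and only if it is $\alpha$-acyclic for every countable ordinal $\alpha$.
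\item For every countable ordinal $\alpha$ and every non-Osgood modulus $\omega$, some $\alpha$-acyclic field in $\cF_\omega$ has no continuous potential.
\end{enumerate}
\end{mainthm}

\paragraph{Application to revealed preferences and optimal transport}
Write $\R^d_{++}=(0,\infty)^d$ and normalize income to $1$. A \emph{demand function} is a map $X\colon\R^d_{++}\to\R^d_{++}$ with $\pair p{X(p)}=1$. A utility $U\colon[0,\infty)^d\to\R$ \emph{generates} $X$ if $X(p)$ is the only maximizer of $U$ on $\{b:\pair pb\le1\}$, for every $p$. The Strong Axiom of Revealed Preference (SARP) asks that the bundles $X(p_i)$ all coincide whenever $\pair{p_i}{X(p_{i+1})}\le1$ along a cycle $p_0,\dots,p_N=p_0$.

Let $\mathcal S_\omega$ be the set of demand functions that satisfy SARP, are locally $\omega$-continuous homeomorphisms of $\R^d_{++}$, and agree outside a compact set with the Cobb--Douglas demand $X_0(p)=(1/(dp_i))_{i\le d}$.

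\begin{maincor}\label{cor:C}
Let $d\ge2$ and let $\omega$ be a non-Osgood modulus.
\begin{enumerate}[(1)]
\item No coanalytic subset of $C(\R^d_{++},\R^d)$ meets $\mathcal S_\omega$ exactly in the demand functions generated by a continuous utility.
\item No analytic subset meets $\mathcal S_\omega$ exactly in the demand functions generated by a continuous utility that is unique up to equivalence.
\end{enumerate}
In particular, neither property is characterized by a Borel axiom. The same holds if utilities are also required to be quasi-concave.
\end{maincor}

For the supremal transport problem with cost $-\pair zq$, we construct a continuous family of optimal maps on a ball, indexed by compact sets. The quasi-convex potential provided by \cite{DP26} can be chosen continuous if and only if the index set is uncountable (Theorem~\ref{thm:OT}).

\paragraph{Related works}
Regular nonvanishing fields were integrated in \cite{DP25}, before the general result of \cite{DP26}. Individual examples of consistent data without a continuous utility are known, see Reny \cite{Ren15} and Hosoya \cite{Hos20}. Mas-Colell \cite{Mas77} found a continuous demand function generated by two different continuous preferences. On the positive side, for Lipschitz demand functions with a sufficiently large range, Hosoya \cite{Hos20,Hos24} characterized continuity of the utility on the open orthant by an axiom on the inverse demand. Corollary~\ref{cor:C} shows that no Borel axiom can do this under a non-Osgood modulus. To our knowledge, the descriptive complexity of these problems had not been determined.

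Several ingredients come from elsewhere. Bonatti and Franks \cite{BF03} obtained many foliations tangent to one H\"older field by adding a Cantor function to a first integral. This idea underlies Lemma~\ref{lem:flex}. Item (1) of Theorem~\ref{thm:A} is the usual argument by uniqueness for differential equations, and is included to show sharpness. The relations $R_\alpha$ are modeled on Auslander's prolongations \cite{Aus64}. Item (1) of Theorem~\ref{thm:B} follows quickly from a theorem of Levin \cite{Lev83}, which was used for revealed preferences in \cite{NOQ17}. Our contribution lies in the lower bounds and in the family of examples behind them.

\paragraph{Structure of the proof and organization of the paper}
We start from a smooth foliation by strictly convex hypersurfaces and squeeze a band of leaves through a single point. This alone destroys all continuous potentials. We then surround the point with nested shells, indexed by a compact set $K$, on which a level set is allowed to slide from one leaf to another. If the shells are countable, continuity forbids any sliding. If uncountably many lie in every neighborhood of the point, the level sets can slide around it and a continuous potential reappears.

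Section~\ref{sec:prelim} contains the upper bounds and the Osgood case. The examples are built in Section~\ref{sec:family}. Theorems~\ref{thm:A} and~\ref{thm:B} are proved in Section~\ref{sec:proofs}, and the applications in Section~\ref{sec:appl}.

\section{Continuous potentials and analytic sets}\label{sec:prelim}

We first list the classical results that we need. We then bound the complexity of $\cP$ and $\cU$ from above, and treat Osgood moduli.

\subsection{Three classical theorems}

For a compact metric space $M$, let $\cK(M)$ be the set of its nonempty compact subsets. It is compact for the Hausdorff distance.

\begin{thm}[Hurewicz, see {\cite[Theorem~27.5]{Kec95}}]\label{thm:Hur}
If $M$ is uncountable, then the uncountable members of $\cK(M)$ form a complete analytic set.
\end{thm}

\begin{thm}[Lusin, see {\cite[Theorem~18.11]{Kec95}}]\label{thm:Lus}
Let $\mathcal B$ be a Borel subset of a product of two Polish spaces. The set of those $a$ for which exactly one $b$ satisfies $(a,b)\in\mathcal B$ is coanalytic.
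\end{thm}

\begin{thm}[Levin \cite{Lev83}]\label{thm:Lev}
Let $R\subseteq\R^d\times\R^d$ be a closed, reflexive and transitive relation. There is a continuous $f\colon\R^d\to\R$ such that $f(z)\le f(z')$ whenever $(z,z')\in R$, with strict inequality if also $(z',z)\notin R$.
\end{thm}

\subsection{Upper bounds}

Let $v\in\cF$ and let $f\colon\R^d\to\R$ be $v$-increasing. Since $v_d=1$, the function $f$ is strictly increasing on vertical lines. Since moreover $|v|\le2$,
\begin{equation}\label{eq:cone}
f(z'-te_d)<f(z)<f(z'+te_d)\qquad\text{whenever } t>2|z-z'|.
\end{equation}

\begin{lem}\label{lem:auto}
If $v\in\cF$, every continuous $v$-increasing function $f$ on $\R^d$ is a potential. It is equivalent to exactly one continuous potential $\hat f$ with $\hat f(te_d)=t$ for all $t$.
\end{lem}

\begin{proof}
By \eqref{eq:cone}, $f$ takes each of its values exactly once on each vertical line. Suppose that $C=\{f\le\lambda\}$ is nonempty and $z'\notin C$. Then $\lambda$ is a value of $f$, so $f(z)=\lambda$ for some $z=z'-te_d$ with $t>0$. The half-space $\{\pair{v(z)}{\cdot-z}\le0\}$ contains $C$ but not $z'$. Hence $C$ is convex.

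The map $t\mapsto f(te_d)$ is an increasing homeomorphism of $\R$ onto the range of $f$. Composing $f$ with its inverse gives $\hat f$, and this is the only possible choice.
\end{proof}

\begin{prp}\label{prp:upper}
The set $\cP$ is analytic and the set $\cU$ is coanalytic.
\end{prp}

\begin{proof}
Let $\mathcal B$ be the set of pairs $(v,f)\in\cF\times C(\R^d)$ such that $f$ is $v$-increasing and $f(te_d)=t$ for all $t$. The second condition is closed. The first fails if and only if, for some $n\ge1$, there are $z,z'$ with
\[
|z|,|z'|\le n,\qquad \pair{v(z)}{z'-z}\ge1/n,\qquad f(z')\le f(z).
\]
For fixed $n$ this is a closed condition, by compactness. Thus $\mathcal B$ is Borel. By Lemma~\ref{lem:auto}, $\cP$ is its projection, and $\cU$ is the set of $v$ over which it has exactly one point. Theorem~\ref{thm:Lus} applies.
\end{proof}

\subsection{The Osgood case}

\begin{prp}\label{prp:osgood}
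If $\omega$ is Osgood, then every $v\in\cF_\omega$ has a continuous potential, to which all its potentials are equivalent.
\end{prp}

\begin{proof}
Write $v=(p,1)$ and let $f$ be any potential. One exists by Theorem~\ref{thm:DP}. Fix $z_0$. By \eqref{eq:cone} and vertical monotonicity, the closed convex set $C=\{f\le f(z_0)\}$ is the hypograph of a finite concave function $\phi$, whose graph contains $z_0$.

Let $z$ be on this graph and $t>0$. Since $z+te_d\notin C$, we have $\pair{v(z+te_d)}{z'-z-te_d}\le0$ for all $z'\in C$. Letting $t\to0$ shows that $-p(x,\phi(x))$ is a supergradient of $\phi$ at every $x$. It depends continuously on $x$, so $\phi$ is $C^1$ and
\[
\nabla\phi(x)=-p(x,\phi(x)).
\]
By Osgood's uniqueness theorem, applied along lines, two solutions of this equation that agree at one point agree everywhere. So each $z_0$ lies on the graph of exactly one solution $\phi_{z_0}$, and distinct graphs are disjoint.

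The function $f_0(z):=\phi_z(0)$ depends only on $v$. It is equivalent to $f$, because $f(z)\le f(z')$ means $\phi_z\le\phi_{z'}$. Finally, $\{f_0<\lambda\}$ and $\{f_0>\lambda\}$ are the open regions below and above the graph of $\phi_{\lambda e_d}$. Hence $f_0$ is continuous.
\end{proof}

\begin{rmk}[The role of the cone]
Uniqueness can fail for nonvanishing Lipschitz fields outside $\cF$. On $\R^2$, take $v=(\cos y,\sin y)$ for $|y|\le\pi/2$ and $v=(0,\operatorname{sign}y)$ elsewhere. A continuous potential is given by $-\exp(-x)\cos y$ in the strip and $|y|-\pi/2$ outside. Doubling it on $\{y\ge\pi/2\}$ gives an inequivalent one. In particular, the totality statement for Lipschitz fields recalled in \cite[Section~2.4]{DP26} needs an extra hypothesis. We do not use that statement.
\end{rmk}

\section{A family of fields indexed by compact sets}\label{sec:family}

In this section $\omega$ is a non-Osgood modulus and $\Delta\subseteq[0,1]$ is the middle-thirds Cantor set. To each $K\in\cK(\Delta)$ we attach a density $\rho_K$ and then a field $v_K$. The existence and uniqueness of its continuous potentials are settled in Theorem~\ref{thm:family}.

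\subsection{Densities vanishing on confocal ellipsoids}

We use auxiliary coordinates $(x,u)\in\R^{d-1}\times\R$, in which $u$ will label the leaves. Let $B_r$ be the open ball of radius $r$ about $0$ in $\R^d$, and let $Q:=\{|x|\le3,\ |u|\le4\}$. Define
\[
\xi(x,u):=\sqrt{|x|^2+(u-1)^2}+\sqrt{|x|^2+(u+1)^2}-2,\qquad Z_K:=\xi^{-1}(K).
\]
The function $\xi$ is nonnegative and $2$-Lipschitz, and $Z_K\subseteq\{\xi\le1\}\subseteq B_2$. The zero set of $\xi$ is the vertical segment
\[
S:=\{0\}\times[-1,1].
\]
Its other level sets are ellipsoids, so each meets any line in at most two points. Off $S$, the function $\xi$ is smooth and $\partial_u\xi$ has the sign of $u$. Since $\Delta$ contains no interval, every nondegenerate segment contained in $Z_K$ lies in $S$.

\begin{lem}\label{lem:rho}
There are a continuous map $K\mapsto\rho_K$ from $\cK(\Delta)$ to $C^\infty(\R^d)$ and a constant $C$ such that, for every $K$:
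\begin{enumerate}[(a)]
\item $\rho_K\ge0$ and $\{\rho_K=0\}=Z_K$;
\item $|\nabla\rho_K|\le C\omega(\rho_K)$;
\item $\rho_K=1$ outside $Q$, and $\int_\R(\rho_K(x,u)-1)\,du=0$ for every $x$.
\end{enumerate}
\end{lem}

\begin{proof}
As $\omega$ is not Osgood and grows at most linearly, $s\mapsto\int_0^sdr/\omega(r)$ is a bijection of $[0,\infty)$. Its inverse $\theta$ satisfies $\theta'=\omega(\theta)$. Hence, for $a\in\R^d$ and $r>0$, the Lipschitz function $b=\theta((r-|\cdot-a|)_+)$ satisfies
\begin{equation}\label{eq:bump}
|\nabla b|\le\omega(b)
\end{equation}
almost everywhere. By Jensen's inequality, \eqref{eq:bump} is preserved by convolution with a probability density. It is also preserved by sums with nonnegative weights of total mass at most $1$.

Enumerate the rational pairs $(a_n,r_n)_{n\ge1}$ with $r_n>0$. By mollification we get smooth functions $b_n\ge0$ that satisfy \eqref{eq:bump}, are positive on $a_n+B_{r_n}$, and vanish outside $A_n:=a_n+\overline{B_{2r_n}}$. Choose $\delta_n>0$ with $\sum\delta_n\le1$ and $\delta_n\|b_n\|_{C^n}\le2^{-n}$, and set
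\[
\sigma_K:=\sum_{n\ge1}\delta_n\min\{1,\operatorname{dist}(K,\xi(A_n))\}\,b_n .
\]
Here $\operatorname{dist}$ is the least distance between points of the two sets. The function $\sigma_K$ takes values in $[0,1]$, satisfies \eqref{eq:bump}, and depends continuously on $K$ in $C^\infty$. All its terms vanish on $Z_K$. Any other point lies in some $a_n+B_{r_n}$ with $A_n\cap Z_K=\emptyset$, so $\sigma_K$ is positive there.

Let $\chi\in C_c^\infty(B_3)$ take values in $[0,1]$ and equal $1$ on $B_2$. Let $\eta$ be a smooth probability density with compact support in $(3,4)$. Put
\[
\tau_K:=\chi\sigma_K+1-\chi,\qquad
\rho_K(x,u):=\tau_K(x,u)+\eta(u)\int_\R(1-\tau_K(x,s))\,ds.
\]
Then (a) and (c) hold. On $B_2$ we have $\rho_K=\sigma_K$, which gives (b) there. On $Q\setminus B_2$, compactness of this set and of $\cK(\Delta)$ bounds $\rho_K$ away from $0$ and $|\nabla\rho_K|$ from above, uniformly in $K$. This completes the proof of (b).
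\end{proof}

\subsection{The fields and their regularity}

We allow a general background foliation, so that the construction also covers demand functions. Let $D\subseteq\R^{d-1}$ be an open convex set containing $\{|x|\le3\}$. Let $H\in C^\infty(D\times\R)$ satisfy
\[
\partial_tH>0,\qquad \nabla_x^2H\text{ negative definite},\qquad \lim_{t\to-\infty}H(x,t)=-\infty .
\]
The graphs of the functions $H(\cdot,t)$ foliate an open convex set $\Omega$. We will use two models:
\begin{align}
D&=\R^{d-1}, & H(x,t)&=t-\sqrt{1+|x|^2}, & \Omega&=\R^d;\tag{M1}\label{M1}\\
D&=(-\infty,4)^{d-1}, & H(x,t)&=-\frac{\exp(-t)}{\prod_{i<d}(4-x_i)}, & \Omega&=D\times(-\infty,0).\tag{M2}\label{M2}
\end{align}
For $K\in\cK(\Delta)$ and $\eps>0$, define on $D\times\R$
\[
\Psi(x,u):=u+\int_{-\infty}^u(\rho_K(x,s)-1)\,ds,\qquad
h(x,u):=H(x,\eps\Psi(x,u)),
\]
and let $\Phi(x,u):=(x,h(x,u))$.

Outside $Q$ we have $\Psi=u$. On $Q$, the function $h$ tends to $H(x,0)$ in $C^2$ as $\eps\to0$, uniformly in $K$. We fix $\eps$, independent of $K$, so small that
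\begin{equation}\label{eq:concave}
\nabla_x^2h\text{ is negative definite on }D\times\R .
\end{equation}
In the same way we arrange that $|\nabla_xh|\le1$ in model \eqref{M1}, and that all components of $\nabla_xh$ are negative in model \eqref{M2}.

The derivative $\partial_uh=\eps\,\partial_tH\,\rho_K$ is nonnegative and vanishes exactly on $Z_K$. Its zeros are minima, so
\begin{equation}\label{eq:flat}
\partial_uh=0\quad\text{and}\quad\partial_u\nabla_xh=0\qquad\text{on }Z_K .
\end{equation}
Outside $Q$, the map $\Phi$ agrees with the diffeomorphism $\Phi_0(x,u):=(x,H(x,\eps u))$, and $\Phi(Q)=\Phi_0(Q)$. Thus $\Phi$ is a proper map onto $\Omega$, and hence a quotient map. If $0\notin K$, it is a homeomorphism. If $0\in K$, it collapses $S$ to a point and identifies no other points. In view of \eqref{eq:flat}, the formula
\[
v_K(\Phi(x,u)):=(-\nabla_xh(x,u),1)
\]
defines a continuous field on $\Omega$. Outside $\Phi_0(Q)$, it does not depend on $K$.

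\begin{prp}\label{prp:field}
The fields $v_K$ have the following properties.
\begin{enumerate}[(i)]
\item They are locally $\omega$-continuous, with constants independent of $K$.
\item The map $K\mapsto v_K$ is continuous for locally uniform convergence.
\item If $z=\Phi(x,u)$ and $z'=\Phi(x',u')$ are distinct and $\pair{v_K(z)}{z'-z}\ge0$, then $u'>u$.
\end{enumerate}
In particular, $v_K$ is cyclically quasi-monotone, and $v_K\in\cF_\omega$ in model \eqref{M1}.
\end{prp}

\begin{proof}
(i) We work on $A\times[-R,R]$, where $A\subseteq D$ is compact and convex and $R\ge4$. The images of these sets under $\Phi$ do not depend on $K$, and every compact subset of $\Omega$ lies in one of them. Constants below do not depend on $K$.

Let $u<u'$ and $m:=\Psi(x,u')-\Psi(x,u)=\int_u^{u'}\rho_K(x,s)\,ds$. Lemma~\ref{lem:rho}(b) and Jensen's inequality on $[-R,R]$, applied to $\rho_K(x,\cdot)\mathbf 1_{[u,u']}$, give
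\[
|\nabla_x\Psi(x,u')-\nabla_x\Psi(x,u)|\le C\int_u^{u'}\omega(\rho_K(x,s))\,ds\le2RC\,\omega\Bigl(\frac m{2R}\Bigr).
\]
We have $\nabla_xh=\nabla_xH+\eps\,\partial_tH\,\nabla_x\Psi$ and $m\le C(h(x,u')-h(x,u))$. By concavity, $\omega(Cr)\le C\omega(r)$ for $C\ge1$, and $r\le C\omega(r)$ for bounded $r$. Therefore
\begin{equation}\label{eq:vertical}
|\nabla_xh(x,u')-\nabla_xh(x,u)|\le C\omega\bigl(|h(x,u')-h(x,u)|\bigr).
\end{equation}
Now let $z=\Phi(x,u)$ and $z'=\Phi(x',u')$, and put $z''=\Phi(x,u')$. Since $h$ is bounded in $C^2$, both $|z''-z'|$ and $|v_K(z'')-v_K(z')|$ are at most $C|z-z'|$. Comparing $z$ with $z''$ by \eqref{eq:vertical} proves (i).

(ii) Both $\Phi$ and $v_K\circ\Phi$ depend continuously on $K$, locally uniformly. Together with the equicontinuity in (i), this gives (ii).

(iii) Suppose that $u'\le u$. By \eqref{eq:concave},
\[
h(x',u')\le h(x',u)\le h(x,u)+\pair{\nabla_xh(x,u)}{x'-x},
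\]
and equality throughout forces $z'=z$. Hence $\pair{v_K(z)}{z'-z}<0$.

For the last assertion, choose one preimage of each point of a cycle. If \eqref{CQM} failed, their $u$-coordinates would increase strictly all around the cycle.
\end{proof}

\subsection{Rigidity and flexibility of continuous potentials}

The first lemma shows that a level set cannot change leaf while crossing only countably many ellipsoids.

\begin{lem}[Rigidity]\label{lem:rigid}
Let $f$ be continuous and $v_K$-increasing on an open set $W\subseteq\Omega$. Let $I\subseteq\Phi^{-1}(W)$ be a compact segment on which $u$ is constant. If $I\cap Z_K$ is countable, then $f\circ\Phi$ is constant on $I$.
\end{lem}

\begin{proof}
Assume first that $I$ joins $(x,u)$ to $(x+a,u)$ and misses $Z_K$. For small $\delta>0$, the smooth curve $\zeta(s)=\Phi(x+sa,u+s\delta)$, $0\le s\le1$, lies in $W$ and satisfies
\[
\pair{v_K(\zeta(s))}{\zeta'(s)}=\delta\,\partial_uh(x+sa,u+s\delta)>0 .
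\]
For a fine enough subdivision $(s_i)$ of $[0,1]$, we thus have $\pair{v_K(\zeta(s_i))}{\zeta(s_{i+1})-\zeta(s_i)}>0$ for all $i$. So $f(\zeta(1))>f(\zeta(0))$. Letting $\delta\to0$, and then exchanging the endpoints, we see that $f\circ\Phi$ takes the same value at both.

In general, this shows that $f\circ\Phi$ is constant on each of the countably many components of $I\setminus Z_K$. The set $f(\Phi(I))$ is therefore countable. It is also connected, so it is a point.
\end{proof}

The second lemma shows that any Cantor function carried by $K$ can be used to make level sets slide, and that they remain convex.

\begin{lem}[Flexibility]\label{lem:flex}
Let $c\colon[0,\infty)\to[0,1]$ be continuous, nondecreasing, locally constant off $K$, positive on $(0,\infty)$, and equal to $1$ on $[1,\infty)$. If $0\in K$, assume also that $c(0)=0$. Then
\[
f_c(\Phi(x,u)):=u\,c(\xi(x,u))
\]
defines a continuous potential of $v_K$ on $\Omega$. Moreover,
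\begin{equation}\label{eq:strict}
z'\ne z\ \text{ and }\ \pair{v_K(z)}{z'-z}\ge0\implies f_c(z')>f_c(z).
\end{equation}
\end{lem}

\begin{proof}
Put $G(x,u)=u\,c(\xi(x,u))$, so that $G=u$ outside $B_2$. Recall that $\xi$ is nondecreasing in $|u|$. If $0\notin K$, then $c(0)>0$ and $G$ is strictly increasing in $u$. If $0\in K$, the same holds except on $S$, where $G=0$. In both cases $f_c$ is well defined, continuous and strictly increasing on vertical lines.

Fix $\lambda\in\R$. If $\lambda\neq0$, let $g(x)$ be the unique solution of $G(x,g(x))=\lambda$. If $\lambda=0$, let $g=0$. Then $g$ is continuous on $D$, and $\{f_c\le\lambda\}$ is the hypograph of
\[
\phi(x):=h(x,g(x)).
\]

We claim that $g$ is constant near $x_0$ if $(x_0,g(x_0))\notin Z_K$, and Lipschitz near $x_0$ otherwise. This is trivial for $\lambda=0$, and by symmetry we may take $\lambda>0$. In the first case, $c\circ\xi$ is constant near $(x_0,g(x_0))$, which gives the claim.

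In the second case, the point $(x_0,g(x_0))$ is not in $S$, because $G$ vanishes on $S\cap Z_K$. Also $g(x_0)>0$. So $\partial_u\xi\ge m>0$ on a box around this point. Let $x,x'$ be close to $x_0$, with $g(x')>g(x)$. Since $c\circ\xi=\lambda/g$ on the graph of $g$ and $c$ is nondecreasing, we have $\xi(x',g(x'))<\xi(x,g(x))$. Hence
\[
m\,(g(x')-g(x))\le\xi(x',g(x'))-\xi(x',g(x))\le\xi(x,g(x))-\xi(x',g(x))\le2|x-x'|.
\]
This proves the claim.

Let $k$ be a smooth function with $\partial_uk=0$ on $Z_K$. By the claim and Taylor's formula, $x\mapsto k(x,g(x))$ is differentiable everywhere, with gradient $\nabla_xk(x,g(x))$. By \eqref{eq:flat}, this applies to $h$ and to the components of $\nabla_xh$. Thus $\phi$ is $C^2$, with
\[
\nabla\phi(x)=\nabla_xh(x,g(x)),\qquad\nabla^2\phi(x)=\nabla^2_xh(x,g(x)).
\]
By \eqref{eq:concave}, $\phi$ is strictly concave, and $v_K$ is an outer normal to its hypograph along the graph $\{f_c=\lambda\}$. This gives quasi-convexity and \eqref{eq:strict}.
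\end{proof}

\begin{thm}\label{thm:family}
Let $K\in\cK(\Delta)$.
\begin{enumerate}[(i)]
\item Suppose that $0\in K$. If $K\cap[0,\delta]$ is uncountable for every $\delta>0$, then $v_K$ has a continuous potential of the form $f_c$. Otherwise, no neighborhood of the point $\Phi(S)$ carries a continuous $v_K$-increasing function.
\item Suppose that $0\notin K$, and let $f_1$ be the potential given by $c=1$. If $K$ is countable, then every continuous $v_K$-increasing function on $\Omega$ is equivalent to $f_1$. If $K$ is uncountable, then some $f_c$ is not equivalent to $f_1$.
\end{enumerate}
\end{thm}

\begin{proof}
Recall that every uncountable compact subset of $\R$ carries a nonatomic probability measure.

(i) In the first case, choose such a measure $\mu_n$ on $K\cap[0,1/n]$ for each $n\ge1$. The distribution function $c$ of $\sum2^{-n}\mu_n$ satisfies the assumptions of Lemma~\ref{lem:flex}.

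Now let $K\cap[0,\delta]$ be countable. Suppose that $f$ is continuous and $v_K$-increasing on an open set $W$ containing $\Phi(S)$. Take $x\ne0$ so small that the two segments from $(0,\pm1)$ to $(x,\pm1)$ lie in $\Phi^{-1}(W)\cap\{\xi\le\delta\}$. Each of them meets each level set of $\xi$ in at most two points, hence meets $Z_K$ in a countable set. Lemma~\ref{lem:rigid} gives
\[
f(\Phi(x,-1))=f(\Phi(0,-1))=f(\Phi(0,1))=f(\Phi(x,1)).
\]
But $\Phi(x,1)$ lies strictly above $\Phi(x,-1)$ on a vertical line, which is a contradiction.

(ii) If $K$ is countable, Lemma~\ref{lem:rigid} applies to every horizontal segment. So $f\circ\Phi$ is a function of $u$ alone, and this function is strictly increasing. If $K$ is uncountable, take a nonatomic probability measure $\mu$ on $K$ and let $c(s)=(1+\mu([0,s]))/2$. For $|x|=3$, the function $f_1$ equals $1$ at both $\Phi(0,1)$ and $\Phi(x,1)$. The values of $f_c$ at these points are $1/2$ and $1$.
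\end{proof}

\section{Complexity of existence and uniqueness}\label{sec:proofs}

We now combine Theorem~\ref{thm:family} with the results of Section~\ref{sec:prelim}. Let $\Delta_1:=\Delta\cap[2/3,1]$. For $L\in\cK(\Delta_1)$, set
\[
\widehat L:=\{0\}\cup\bigcup_{n\ge0}3^{-n}L\ \in\ \cK(\Delta).
\]
The map $L\mapsto\widehat L$ is $1$-Lipschitz. If $L$ is countable, so is $\widehat L$. Otherwise $\widehat L\cap[0,\delta]$ is uncountable for every $\delta>0$.

\subsection{Proof of Theorem A}

Item (1) is Proposition~\ref{prp:osgood}. Let $\omega$ be a non-Osgood modulus, and use model \eqref{M1}. By Proposition~\ref{prp:field}, the maps $L\mapsto v_{\widehat L}$ and $L\mapsto v_L$ are continuous from $\cK(\Delta_1)$ to $\cF$, with values in $\cF_\omega$. By Theorem~\ref{thm:family},
\begin{equation}\label{eq:reduction}
v_{\widehat L}\in\cP\iff L\text{ is uncountable},\qquad
v_L\in\cU\iff L\text{ is countable}.
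\end{equation}
Proposition~\ref{prp:upper} shows that the sets in item (2) are analytic and that those in item (3) are coanalytic. They are complete by \eqref{eq:reduction} and Theorem~\ref{thm:Hur}. \qed

\subsection{Proof of Theorem B}

(1) Since $v_d=1$, the relation $R_0$ is the closure of $\{(z,z'):\pair{v(z)}{z'-z}>0\}$. Let $f$ be a continuous potential. The relation $\{(z,z'):f(z)\le f(z')\}$ is closed and transitive, and it contains $R_0$. So it contains every $R_\alpha$, and $v$ is $\alpha$-acyclic for all $\alpha$.

Conversely, an increasing transfinite sequence of closed subsets of $\R^{2d}$ satisfies $R_{\alpha+1}=R_\alpha$ for some countable $\alpha$. Then $R_\alpha$ is closed, reflexive and transitive. Let $f$ be given by Theorem~\ref{thm:Lev}. If $\pair{v(z)}{z'-z}>0$, then $(z,z')\in R_\alpha$, while $(z',z)\notin R_\alpha$ by $\alpha$-acyclicity. Hence $f$ is $v$-increasing, and it is a potential by Lemma~\ref{lem:auto}.

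(2) We show that the $\alpha$-acyclic fields form a Borel set. Call a family $(A(v))_{v\in\cF}$ of subsets of a Euclidean space \emph{measurable} if $\{v:A(v)\cap O\ne\emptyset\}$ is Borel for every open set $O$. This property passes directly to closures, countable unions and linear images. For closed-valued families it also passes to finite products and intersections \cite[Proposition~14.11]{RW98}.

The family $R_0$ is measurable. Indeed, $R_0$ meets $O$ if and only if $\pair{v(z)}{z'-z}>0$ for some $(z,z')\in O$, which is an open condition on $v$. The composition $R_\beta^n$ is a linear image of the intersection of $R_\beta\times\dots\times R_\beta$ with a fixed subspace. By induction, $R_\alpha$ is measurable for every countable $\alpha$. Finally, $v$ fails to be $\alpha$-acyclic if and only if $R_\alpha$ meets a rational open ball on whose closure $\pair{v(z')}{z-z'}>0$. This is a Borel condition.

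It follows that the set of $L\in\cK(\Delta_1)$ for which $v_{\widehat L}$ is $\alpha$-acyclic is Borel. By item (1) and \eqref{eq:reduction}, it contains all uncountable $L$. These do not form a Borel set, so it also contains a countable $L$. The corresponding field has no continuous potential. \qed

\section{Applications}\label{sec:appl}

Both applications come from rescaling the fields $v_K$, which does not change their potentials.

\subsection{Revealed preferences}

\begin{proof}[Proof of Corollary~\ref{cor:C}]
We use model \eqref{M2}. With $a=(4,\dots,4,0)$, the map $b\mapsto z=a-b$ identifies $\R^d_{++}$ with $\Omega$. The graph of $H(\cdot,t)$ corresponds to $\{\prod_ib_i=\exp(-t)\}$. Define the inverse demand
\[
P_K(b):=\frac{v_K(a-b)}{\pair{v_K(a-b)}b}\in\R^d_{++}.
\]
For $z=a-b$ and $z'=a-b'$, we have
\begin{equation}\label{eq:budget}
\pair{P_K(b)}{b'}\le1\iff\pair{v_K(z)}{z'-z}\ge0 .
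\end{equation}

\emph{The demand functions.} By \eqref{eq:budget} and Proposition~\ref{prp:field}(iii), $P_K$ is injective. Outside the compact set $E:=a-\Phi_0(Q)$ it equals $X_0^{-1}$, so it is proper. By invariance of domain, it is a homeomorphism of $\R^d_{++}$. Its inverse $X_K$ is a demand function, equal to $X_0$ outside $X_0^{-1}(E)$. It satisfies SARP, again by Proposition~\ref{prp:field}(iii). The homeomorphisms $P_K\colon E\to X_0^{-1}(E)$ between fixed compact sets depend continuously on $K$, and hence so does $X_K$.

\emph{Their modulus.} Let $p,p'$ lie in a compact subset of $\R^d_{++}$, and put $\delta=|p-p'|$. Write $a-X_K(p)=\Phi(x,u)$ and $a-X_K(p')=\Phi(x',u')$, where we may assume $u\le u'$. In the variable $z$, the two budget hyperplanes are the graphs of affine functions $\ell$ and $\ell'$, whose coefficients differ by at most $C\delta$. They are tangent to $h(\cdot,u)$ at $x$ and to $h(\cdot,u')$ at $x'$, respectively. By concavity,
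\[
0\le h(x,u')-h(x,u)\le\ell'(x)-\ell(x)\le C\delta .
\]
So \eqref{eq:vertical} gives $|\nabla_xh(x,u')-\nabla\ell|\le C\omega(\delta)$. Since $\nabla\ell'=\nabla_xh(x',u')$, it follows that
\[
|\nabla_xh(x,u')-\nabla_xh(x',u')|\le C\omega(\delta).
\]
The concavity in \eqref{eq:concave} is uniform on compact sets. Hence $|x-x'|\le C\omega(\delta)$, and then $|\ell(x)-\ell'(x')|\le C\omega(\delta)$. Thus $X_K\in\mathcal S_\omega$.

\emph{Their utilities.} If a continuous utility $U$ generates $X_K$, then $z\mapsto-U(a-z)$ is $v_K$-increasing by \eqref{eq:budget}. Conversely, given $f_c$, set $U_c(b):=\exp(-\eps f_c(a-b))$. This function equals $\prod_ib_i$ outside $E$. It therefore extends by $0$ to a continuous quasi-concave function on $[0,\infty)^d$, which generates $X_K$ by \eqref{eq:strict} and \eqref{eq:budget}.

By Theorem~\ref{thm:family}(i), $X_{\widehat L}$ is generated by a continuous utility if and only if $L$ is uncountable. By Theorem~\ref{thm:family}(ii), $X_L$ has two inequivalent continuous utilities if $L$ is uncountable. If $L$ is countable, any continuous utility generating $X_L$ equals $\psi\circ U_1$ on $\R^d_{++}$, with $\psi$ strictly increasing on $(0,\infty)$. By continuity it equals $\inf\psi$ on the boundary, so it is equivalent to $U_1$ on the whole orthant.

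Suppose that a set as in item (1) or item (2) existed. Pulling it back by $L\mapsto X_{\widehat L}$ or by $L\mapsto X_L$ would show that the uncountable members of $\cK(\Delta_1)$ form a coanalytic set. This contradicts Theorem~\ref{thm:Hur}.
\end{proof}

\subsection{Supremal optimal transport}

Given compactly supported probability measures $\mu$ and $\nu$ on $\R^d$, consider the problem
\begin{equation}\label{eq:OT}
\min_{\pi}\ \max_{(z,q)\in\operatorname{supp}\pi}\bigl(-\pair zq\bigr)
\end{equation}
over plans $\pi$ with marginals $\mu$ and $\nu$. A solution $\pi$ is \emph{restrictable} if every nonzero measure $\pi'\le\pi$, once normalized, solves the problem for its own marginals. By \cite[Section~5.2]{DP26}, the support of a restrictable solution lies in the graph of $\mathrm Nf$ for a lower semicontinuous quasi-convex $f$. Whether $f$ can be taken continuous is again not a Borel property, even when $\mu$ is uniform on a ball and the solution is unique.

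\begin{thm}\label{thm:OT}
Let $d\ge2$ and let $\omega$ be a non-Osgood modulus. There are a closed ball $B\subseteq\R^d$, with uniform probability measure $\mu$, and a continuous map $L\mapsto T_L$ from $\cK(\Delta_1)$ to $C(B,\R^d)$ with the following properties.
\begin{enumerate}[(i)]
\item The map $T_L$ is injective and $\omega$-continuous. The plan $\pi_L=(\mathrm{id},T_L)_\#\mu$ is the only solution of \eqref{eq:OT} for its marginals, and it is restrictable.
\item The support of $\pi_L$ lies in the graph of $\mathrm Nf$ for some continuous quasi-convex $f$ if and only if $L$ is uncountable.
\end{enumerate}
\end{thm}

\begin{proof}
Use model \eqref{M1} with $K=\widehat L$. Choose $R$ with $\Phi_0(Q)\subseteq B_R$, and put $a=3Re_d$ and $B=a+\overline{B_R}$. For $z\in B$, we have $\pair{v_K(z-a)}z\ge3R-2R>0$. So we may define
\[
T_L(z):=\frac{v_K(z-a)}{\pair{v_K(z-a)}z}.
\]
Its modulus and its continuity in $L$ follow from Proposition~\ref{prp:field}. The support of $\pi_L$ is the graph of $T_L$, so (ii) follows from Theorem~\ref{thm:family}(i).

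To prove (i), let $\lambda(z)$ be the least $u$-coordinate of a point of $\Phi^{-1}(z-a)$. This is a bounded Borel function on $B$. By Proposition~\ref{prp:field}(iii),
\begin{equation}\label{eq:lambda}
z'\ne z\ \text{ and }\ \pair{T_L(z)}{z'}\ge1\implies\lambda(z')>\lambda(z).
\end{equation}
In particular, $T_L$ is injective. Let $\mu'$ be any probability measure on $B$. The plan $\pi'=(\mathrm{id},T_L)_\#\mu'$ has cost $-1$. Let $\tilde\pi$ have the same marginals and cost at most $-1$. Its image under $(z',q)\mapsto(T_L^{-1}(q),z')$ has both marginals equal to $\mu'$, and is concentrated on $\{(z,z'):\pair{T_L(z)}{z'}\ge1\}$. The integral of $\lambda(z')-\lambda(z)$ against this measure is zero. By \eqref{eq:lambda}, the measure is concentrated on the diagonal, so $\tilde\pi=\pi'$. Since $\mu'$ was arbitrary, this proves both uniqueness and restrictability.
\end{proof}

\end{document}
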